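\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\gin}{g^{\mathrm{in}}}
\newcommand{\gout}{g^{\mathrm{out}}}

\begin{document}

\title{The worst-case storage cost of water-level balancing in irrigation channels with gate flow limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic feedback control of a channel with $N$ pools and limited gate flows is compared with a planner who knows all future supply and demand. If the planner can keep every level within $\pm B$ of set-point, by what factor must the band be widened for feedback? When levels are proportional to stored volumes, gate capacities decrease strictly downstream, and there are $N=2^m$ equal pools, the optimal factor is exactly $1+\log_2N$. For unequal pools, the optimal storage-weighted factor is within $2$ of the entropy of the storage shares. For equal pools and fast sampling, a decentralized override that leaves any nominal controller untouched near set-point achieves $3+2\log_2N$. The leading constant $2$ is optimal among identical memoryless gate laws if lateral flows can take either sign. The upper bounds extend, with a larger $B$, to mass-conserving hydraulics in which level and scaled volume differ by a bounded amount. For equal pools with linear integrator-plus-stable hydraulics and strictly decreasing gate capacities, no finite forecast horizon gives a factor below $(1-o(1))\log_2N$, and saturated PI control of level differences has factor at least $N$, however it is tuned.
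\end{abstract}

\section{Introduction}\label{sec:intro}
The pools of a gravity-fed irrigation channel both convey and store water. Each level has to remain high enough to drive the off-takes, and low enough to avoid spilling~\cite{cantoni2007,litrico2009}. When the supply cannot follow the demand, the volume between these two bounds is all that is available to absorb the difference, and the gates must share it out along the channel.

One way to do this is to feed back the differences between neighbouring level errors~\cite{clemmens2012}. Strecker and Cantoni~\cite{strecker2025} give a sequential design of decentralized PI controllers for this purpose, prove stability of the linear closed loop, and report a successful field trial, during which saturation occurred. They note that decentralization limits how closely the levels can be held together, and propose a supervisory layer with supply and demand forecasts as a remedy. This raises three questions. How much of the combined storage can feedback be guaranteed to use? Is any shortfall due to lack of communication, or lack of forecasts? And is equalizing neighbouring levels the right objective when storage is critical?

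These questions are answered here in a worst-case sense, for deterministic controllers and limited gate flows. The benchmark is a planner who knows the whole future and has the same gates. A controller has ratio $\kappa$ if it keeps all level errors within $\pm\kappa B$ whenever the planner can keep them within $\pm B$. For $N$ equal pools whose levels are proportional to their volumes, with gate capacities that decrease strictly downstream, the results are as follows. Upper bounds are approached as the sampling period tends to zero.
\begin{enumerate}
\item The optimal ratio of causal centralized control is exactly $1+\log_2N$ when $N$ is a power of two (Theorem~\ref{thm:exact}).
\item Perfect forecasts over any finite horizon leave a ratio of at least $\log_2N-\log_2\log_2N-O(1)$ (Theorem~\ref{thm:preview}).
\item An override that uses only the two levels next to each gate achieves $3+2\log_2N$ (Theorem~\ref{thm:local}). No identical memoryless gate laws improve the leading constant, if lateral inflows are allowed (Theorem~\ref{thm:two}).
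\item PI control of level differences has ratio at least $N$, for every tuning, with or without back-calculation anti-windup (Theorem~\ref{thm:equalizing}).
\end{enumerate}
Thus communication and finite forecasts together are asymptotically worth a factor of at most two. Giving up equalization away from set-point is worth a factor of order at least $N/\log N$. Results 2) and 4) hold unchanged for linear pool models made up of an integrator and a stable part, including models with delay. The upper bounds extend to unequal pools, and to any mass-conserving hydraulics that satisfy a bound on the discrepancy between level and volume. For unequal pools, the logarithm in 1) becomes an entropy, up to an additive constant.

Limits on error propagation, coherence and stability in large linear networks are studied in~\cite{li2005,bamieh2012,tegling2023}, and saturated PI load balancing under constant disturbances in~\cite{wei2013}. The closest earlier work, however, is in distributed computing. Local load balancing is known to be stable against adversarial arrivals and departures~\cite{anshelevich2008}. For packets travelling to a single sink, the odd-even downhill rule of~\cite{dobrev2017,pattshamir2017} needs logarithmic buffers, where greedy forwarding needs linear ones. Rosenbaum~\cite{rosenbaum2022} extends this to arrivals with a separate burst allowance at each node, and proves a logarithmic lower bound for centralized protocols. The parity rule used below, and the idea of lower bounds by nested intervals, come from that literature. Those results determine orders of growth, and concern overflow only. A channel has two-sided constraints, unequal storages, hydraulic dynamics, and no sink at the controller's disposal.

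The problem also resembles gradient clock synchronization, with cumulative gate flows as clocks, and the proofs below use maximum-type potentials of the kind developed there. The bounds in~\cite{lenzen2010,lenzen2025} require the correction rate to exceed the drift rate. Here the controller has no such advantage over the planner. Relative to these works, the contributions are the exact optimum and its entropy form, the sharp constant for two-sided local control without spare capacity, and the lower bounds with forecasts, integral action and hydraulics.

Section~\ref{sec:model} introduces the model and the benchmark. The decentralized law is analyzed in Section~\ref{sec:local}, and the centralized optimum in Section~\ref{sec:central}. Section~\ref{sec:limits} treats forecasts and PI control, and Section~\ref{sec:conclusions} concludes. All logarithms are to base $2$.

\section{Channel modelling}\label{sec:model}
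\subsection{Pool dynamics}
Consider $N\ge2$ pools. Gate $n\in\{1,\ldots,N-1\}$ passes the flow
\begin{equation}\label{eq:limits}
0\le u_n(t)\le U_n
\end{equation}
from pool $n$ to pool $n+1$, where $0<U_n<\infty$. The supply is $d_0$, and the off-take from pool $n$ is $d_n$, with the outflow at the bottom of the channel included in $d_N$. All flows are bounded and measurable. With $u_0=d_0$ and $u_N=0$, conservation of mass reads
\begin{equation}\label{eq:mass}
c_n\dot e_n=u_{n-1}-u_n-d_n,\qquad e_n(0)=0.
\end{equation}
Here $c_n>0$ is the storage per unit of level, and $c_ne_n$ is the deviation of the pool volume from its initial value. The unit of volume is chosen so that $\sum_nc_n=1$. Write $c(I)=\sum_{n\in I}c_n$ and $x_n=c_1+\cdots+c_n$, with $x_0=0$.

Let $h_n$ be the downstream level of pool $n$ minus its set-point. The channel starts at set-point, with steady flows $\bar u_0\ge\cdots\ge\bar u_N=0$ that satisfy~\eqref{eq:limits}. Three nested classes of models are used.

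\emph{(S) Storage model.} Here $h_n=e_n$. Since~\eqref{eq:mass} is exact for the nonlinear Saint Venant equations, this class also covers the case where pool volumes are the measured and constrained quantities.

\emph{(L) Linear hydraulics.} Here
\begin{equation}\label{eq:linear}
\begin{split}
h_n=e_n&+\gin_n*(u_{n-1}-\bar u_{n-1})\\
&+\gout_n*(u_n+d_n-\bar u_{n-1}),
\end{split}
\end{equation}
where $\gin_n$ and $\gout_n$ are finite signed measures on $[0,\infty)$. That is, the pool transfer functions are $\pm1/(c_ns)$ plus a BIBO stable part. This includes integrator-delay models, and the linearized Saint Venant models of~\cite{strecker2025} whenever their non-integrating parts are BIBO stable.

\emph{(G) General hydraulics.} Here $h_n$ depends causally, and possibly nonlinearly, on the flows. It is assumed that there is $\Delta\ge0$ such that any two gate schedules $u$ and $u^*$ satisfying~\eqref{eq:limits}, under the same $d$, give
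\begin{equation}\label{eq:wedge}
|(h_n-h_n^*)-(e_n-e_n^*)|\le\Delta
\end{equation}
for all $n$ and $t$. For example, $|h_n-e_n|\le\Delta/2$ suffices. Every model in (L) satisfies~\eqref{eq:wedge} for some $\Delta$, and (S) does so with $\Delta=0$.

Fixed priority weights $\alpha_n>0$, as in~\cite{strecker2025}, are covered by replacing $(h_n,e_n,c_n)$ with $(\alpha_nh_n,\alpha_ne_n,c_n/\alpha_n)$ and normalizing again.

\subsection{Performance relative to a planner}
Fix $B>0$. A scenario $d=(d_0,\ldots,d_N)$ is \emph{manageable} if some schedule $u^*$ satisfying~\eqref{eq:limits} gives $|h_n^*(t)|\le B$ for all $n$ and $t$. Such a schedule is called a \emph{witness}. A scenario is \emph{non-negative} if all $d_n\ge0$, so that water enters only at the top.

A \emph{controller} is a deterministic map from scenarios to schedules satisfying~\eqref{eq:limits}. It has \emph{preview} $t_p$ if $u$ on $[0,t]$ is determined by $d$ on $[0,t+t_p]$, and it is \emph{causal} if $t_p=0$. It may depend on $B$ and on the model. It has \emph{ratios} $\kappa_1,\ldots,\kappa_N$ if
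\[
|h_n(t)|\le\kappa_nB
\]
for all $n$, all $t$, and all manageable scenarios. Write $\kappa=\max_n\kappa_n$. The sum $\sum_nc_n\kappa_n$ is the total storage that the controller needs, relative to the planner.

The upper bounds below hold for scenarios of either sign. Except in Theorem~\ref{thm:two}, the lower bounds need only non-negative scenarios, under the assumption
\begin{equation}\label{eq:taper}
U_1>U_2>\cdots>U_{N-1}>0.
\end{equation}

\subsection{Deviation from a witness}
Given a manageable scenario and a witness, define
\begin{equation}\label{eq:phi}
\begin{split}
\phi_n(t)&=\int_0^t(u_n-u_n^*)\,ds,\\
f_n&=e_n-e_n^*=(\phi_{n-1}-\phi_n)/c_n.
\end{split}
\end{equation}
Then $\phi_0=\phi_N=0$, and~\eqref{eq:wedge} gives
\begin{equation}\label{eq:hf}
|h_n-f_n|\le B+\Delta.
\end{equation}
The controller does not know the witness, but for every witness,
\begin{equation}\label{eq:sign}
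u_n=U_n\ \Rightarrow\ \dot\phi_n\ge0,\qquad u_n=0\ \Rightarrow\ \dot\phi_n\le0.
\end{equation}

The proposed laws sample the levels with period $t_s$, just before the gates are updated. Let $z_n(t)$ be the latest sample of $h_n$, and choose
\begin{equation}\label{eq:beta}
\beta>B+\Delta+2t_s\,\frac{\max_nU_n}{\min_nc_n}.
\end{equation}
The last term bounds the change in $f_n$ over one period. Therefore,
\begin{equation}\label{eq:noise}
|z_n(t)-f_n(t)|<\beta\quad\text{for all }n,t.
\end{equation}

\begin{lemma}\label{lem:max}
Let $W(t)$ be the maximum of finitely many Lipschitz functions, with $W(0)\le W_0$. Suppose that, for almost every $t$ with $W(t)>W_0$, one of the functions attaining the maximum has non-positive derivative. Then $W(t)\le W_0$ for all $t\ge0$.
\end{lemma}
\begin{proof}
At almost every $t$, all of the functions and $W$ are differentiable. There, $\dot W$ equals the derivative of any function attaining the maximum, since their difference has a minimum at $t$. Hence $\max\{W,W_0\}$ is non-increasing.
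\end{proof}

\section{Decentralized control design}\label{sec:local}
\subsection{Definition of the override}
Let $q_n$ be an integer nearest to $z_n/(2\beta)$. Gate $n$ applies
\begin{equation}\label{eq:local}
u_n=\begin{cases}
U_n,& q_n>q_{n+1},\text{ or }q_n=q_{n+1}\text{ is odd},\\
0,& q_n<q_{n+1},\text{ or }q_n=q_{n+1}\ne0\text{ is even},\\
u_n^{\mathrm{nom}},& q_n=q_{n+1}=0.
\end{cases}
\end{equation}
The nominal input $u_n^{\mathrm{nom}}\in[0,U_n]$ is arbitrary. It can be the saturated output of a PI controller from~\cite{strecker2025}, which is then left alone while both sampled errors lie in $(-\beta,\beta)$. Elsewhere, \eqref{eq:local} is the odd-even downhill rule~\cite{dobrev2017,pattshamir2017}, applied to quantized errors of both signs. Its only design parameter is $\beta$.

\subsection{Proof of the logarithmic bound}
Since $2^s\le1+s$ on $[0,1]$, for $0<c\le1$ and $k=\lfloor\log(1/c)\rfloor$,
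\begin{equation}\label{eq:elementary}
k+2^{-k}/c\le1+\log(1/c).
\end{equation}

\begin{theorem}\label{thm:local}
Consider any model in class (G), and let~\eqref{eq:beta} hold. Under~\eqref{eq:local}, every manageable scenario gives
\[
|h_n(t)|\le\beta\big(3+2\log(1/c_n)\big)\quad\text{for all }n,t.
\]
\end{theorem}
\begin{proof}
Choose the unit of level so that $2\beta=1$. For an integer $k$, \eqref{eq:noise} shows that $f_n\ge k$ implies $q_n\ge k$, and $f_n\le k$ implies $q_n\le k$. By~\eqref{eq:sign} and~\eqref{eq:local},
\begin{equation}\label{eq:parity}
\begin{aligned}
f_n\ge k\ge f_{n+1},\ k\text{ odd}&\ \Rightarrow\ \dot\phi_n\ge0,\\
f_n\le k\le f_{n+1},\ k\ne0\text{ even}&\ \Rightarrow\ \dot\phi_n\le0.
\end{aligned}
\end{equation}
Put $P_k(n)=\phi_n+kx_n$, so that $P_k(n)-P_k(n-1)=c_n(k-f_n)$. Then~\eqref{eq:parity} says that $\dot\phi_n\ge0$ at a local minimum of $P_k$ if $k$ is odd, and $\dot\phi_n\le0$ at a local maximum of $P_k$ if $k\ne0$ is even. Both statements hold trivially at $n=0$ and $n=N$.

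For $0\le j\le i\le N$, define the excess volume above level $k$,
\[
E_k(j,i)=P_k(j)-P_k(i)=\sum_{n=j+1}^ic_n(f_n-k),
\]
and let $M_k=\sup_t\max_{j\le i}E_k(j,i)\ge0$.

\emph{Step 1: initial bound.} Lemma~\ref{lem:max}, applied to $\max_nP_{-2}(n)$ and to $\max_n(-P_{-1}(n))$, gives
\begin{equation}\label{eq:barrier}
P_{-2}(n)\le0,\qquad P_{-1}(n)\ge-1.
\end{equation}
Since $P_{-2}(n)=P_{-1}(n)-x_n\ge-2$, it follows that $M_{-2}\le2$.

\emph{Step 2: contraction.} Let $a<k<b$ be non-zero integers, with $k\ge1$, and with $a$ and $b$ both of parity opposite to $k$. Write $k=\theta a+(1-\theta)b$. The claim is that
\begin{equation}\label{eq:contract}
M_k\le\theta M_a.
\end{equation}
Assume $M_a<\infty$, and first let $k$ be odd. Let $W$ be the maximum, over $j,j'\le i$, of
\begin{multline*}
\theta E_a(j,i)+(1-\theta)E_b(j',i)\\
=\theta P_a(j)+(1-\theta)P_b(j')-P_k(i).
\end{multline*}
Initially $E_b\le0$, so $W(0)\le\theta M_a$. Suppose that $W(t)>\theta M_a$, and take a maximizer. Then $E_b(j',i)>0$, so $j'<i$. Also $E_a(j,i)\ge E_a(j',i)>0$, by maximality and $a<b$, so $j<i$.

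Each of the three indices can therefore be moved by one step in either direction, within $\{0,\ldots,N\}$, without violating $j,j'\le i$. Hence $j$ and $j'$ are local maxima of $P_a$ and $P_b$, and $i$ is a local minimum of $P_k$. Thus
\[
\theta\dot\phi_j+(1-\theta)\dot\phi_{j'}-\dot\phi_i\le0.
\]
Lemma~\ref{lem:max} gives $W\le\theta M_a$, and taking $j=j'$ yields~\eqref{eq:contract}.

For even $k$, maximize $\theta E_a(j,i)+(1-\theta)E_b(j,i')$ over $j\le i,i'$ instead. As before, $j<i'$ and $j<i$ whenever the maximum exceeds $\theta M_a$. Then $j$ is a local maximum of $P_k$, while $i$ and $i'$ are local minima of $P_a$ and $P_b$, and~\eqref{eq:contract} follows in the same way.

\emph{Step 3: single pools.} Apply~\eqref{eq:contract} with $(a,k,b)=(-2,1,2)$, for which $\theta=1/4$, and then with $(k-1,k,k+1)$ for $k\ge2$. This gives $M_k\le2^{-k}$, and so
\[
f_n\le k+2^{-k}/c_n,\qquad k\ge1.
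\]
If $c_n>1/2$, this also holds for $k=0$, because~\eqref{eq:barrier} gives $c_nf_n\le2x_{n-1}+1-x_n\le2(1-c_n)<1$. In all cases, \eqref{eq:elementary} yields $f_n\le1+\log(1/c_n)$.

The substitution $\phi_n\to\phi_{N-n}$, $c_n\to c_{N+1-n}$, $f_n\to-f_{N+1-n}$ preserves $c_nf_n=\phi_{n-1}-\phi_n$, the initial and boundary values of $\phi$, and~\eqref{eq:parity}. Nothing else was used, so the same bound holds for $-f_n$. Restoring the unit $2\beta$ and using~\eqref{eq:hf} completes the proof.
\end{proof}

\begin{remark}\label{rem:noband}
If $u_n^{\mathrm{nom}}=0$, then~\eqref{eq:parity} also holds for $k=0$. Step 1, applied to $P_0$ and $P_{\pm1}$, then gives $-\min\{x_n,1-x_n\}\le\phi_n\le0$. Hence $M_k\le2^{-k-1}$ for $k\ge0$, and the bound improves to $\beta(1+2\log(1/c_n))$ when $c_n\le1/2$.
\end{remark}

\subsection{Optimality among identical memoryless laws}
\begin{theorem}\label{thm:two}
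Consider model (S), with equal pools and scenarios of either sign. Let $u_n=U_n\Gamma(z_n,z_{n+1})$ at every gate, for some function $\Gamma:\mathbb R^2\to[0,1]$ and some $t_s>0$, both of which may depend on $N$. Then
\[
\kappa\ge2\log N-O(\log\log N)
\]
as $N\to\infty$, with an absolute implied constant.
\end{theorem}
\begin{proof}
Set $B=1$. Any schedule $u^*$ satisfying~\eqref{eq:limits}, together with any Lipschitz path $e^*$ in $[-1,1]^N$ that starts at zero, defines a manageable scenario through~\eqref{eq:mass}. These can be chosen one sampling period at a time. Thus each sample $z_n$ after the first can be placed anywhere within distance $1$ of $f_n$, and any $\phi_n$ can be frozen by taking $u_n^*=u_n$.

Let $\varepsilon=1/\lceil\log N\rceil\le1/2$ and $\gamma=2-2\varepsilon$. All levels below lie in $\varepsilon\mathbb Z$. Call a level $y$ \emph{closed} if $\Gamma(z,z)=0$ whenever $|z-y|\le1-\varepsilon$, and \emph{open} if $\Gamma(z,z)=1$ for all such $z$. A closed level and an open level are more than $\gamma$ apart, as is seen by considering their midpoint.

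Suppose that $y$ is not closed, and choose $z$ with $|z-y|\le1-\varepsilon$ and $\Gamma(z,z)>0$. While $f_n,f_{n+1}\in[y-\varepsilon,y+\varepsilon]$, both samples can be set to $z$. Taking $u_n^*<u_n$ then lowers $f_n$ and raises $f_{n+1}$ by equal amounts. Working gate by gate, a run of at least two pools with $f_n=y$ can be changed to $(y-\varepsilon,y,\ldots,y,y+\varepsilon)$.

Now let a block of $J$ consecutive pools have $f_n=y$. Let $a$ and $g$ be positive multiples of $\varepsilon$, with no closed level in $(y-a,y+g)$. Apply the preceding move repeatedly to maximal runs, within the block, at levels in this interval. The block stays sorted and $\sum_nf_n^2$ increases, so the process ends with at most one pool at each such level. Since $\sum_nf_n$ is conserved, at least
\begin{equation}\label{eq:split}
\frac{a}{a+g}\,J-\frac{a+g}{\varepsilon}
\end{equation}
consecutive pools then have $f_n=y+g$. Reversing the direction of transfer gives the same conclusion if the interval contains no open level.

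Fix a target level $K>0$, and start from $y=0$ and $J=N$. One of the two kinds of level is absent from $(-\gamma/2,0]$. Use~\eqref{eq:split} with $a=\gamma/2$ to rise to the next level of that kind, or to $K$ if that comes first. From then on, use the two kinds alternately, with $a=\gamma$. This is permitted because the current level is more than $\gamma$ away from every level of the other kind.

All stages except the first and last have $g>\gamma$, and hence $a/(a+g)\ge2^{-g/\gamma}$. For the first and last, $a/(a+g)\ge2^{-g/\gamma-1}$, because $1+2s\le2^{s+1}$ for $s\ge0$. There are at most $K+2$ stages. The number of pools that reach $K$ is therefore at least
\[
N2^{-K/\gamma-2}-(K+2)^2/\varepsilon.
\]
This is positive for some $K=2\log N-O(\log\log N)$. Finally, moving $e^*$ to zero gives $h_n=K$ in such a pool.
\end{proof}

\section{Centralized control and the exact optimum}\label{sec:central}
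\subsection{Definition and analysis of the control law}
Let $\|x\|$ denote the distance from $x$ to the nearest integer. The Takagi function
\[
T(x)=\sum_{k\ge0}2^{-k}\|2^kx\|
\]
is even and $1$-periodic. The following properties are proved in the Appendix, for real $x$ and $y$, $0<c\le1$, and integers $m\ge0$:
\begin{gather}
T(x+y)\le T(x)+T(y)-2\min\{\|x\|,\|y\|\},\label{eq:takagi}\\
T(c)\le c\big(1+\log(1/c)\big),\qquad T(2^{-m})=m2^{-m}.\label{eq:takagi2}
\end{gather}

Since $\phi_0=\phi_N$, the two ends of the channel can be identified. The nodes $0,\ldots,N-1$ then lie at the points $x_i$ of a circle of length one, and the pools are the arcs between them. For $i\ne j$, let $A_{ij}$ be the set of pools on a shortest arc between $i$ and $j$, which has length $r_{ij}=\|x_i-x_j\|$. Define
\[
\psi_{ij}=\pm\sum_{n\in A_{ij}}c_nz_n,
\]
with the plus sign if the arc leaves $i$ in the downstream direction. The same sum with $f_n$ in place of $z_n$ equals $\phi_i-\phi_j$. Thus, by~\eqref{eq:noise},
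\begin{equation}\label{eq:psi}
|\psi_{ij}-(\phi_i-\phi_j)|<\beta r_{ij}.
\end{equation}

Call node $j\ne i$ an \emph{alarm} for gate $i$ if
\begin{equation}\label{eq:alarm}
|\psi_{ij}|\ge\beta\big(T(r_{ij})-r_{ij}\big).
\end{equation}
Gate $i$ selects an alarm $j$ with the smallest $r_{ij}$. It applies $u_i=0$ if $\psi_{ij}\ge0$, and $u_i=U_i$ otherwise. If there is no alarm, any $u_i\in[0,U_i]$ is allowed.

\begin{theorem}\label{thm:central}
Consider any model in class (G), and let~\eqref{eq:beta} hold. Under this law, every manageable scenario gives
\[
|h_n(t)|\le\beta\big(1+T(c_n)/c_n\big)\le\beta\big(2+\log(1/c_n)\big)
\]
for all $n$ and $t$.
\end{theorem}
\begin{proof}
Let $W=\max_{i,j}\{\phi_i-\phi_j-\beta T(x_i-x_j)\}$, with $i=j$ allowed. Then $W(0)=0$. Suppose that $W(t)>0$, and that $(i,j)$ is a maximizer, so that $i\ne j$.

If $i\ne0$, then $j$ is an alarm for gate $i$, by~\eqref{eq:psi}. Suppose that this gate opens. Its selected alarm $k$ then has $r_{ik}\le r_{ij}$ and $\psi_{ik}<0$. By~\eqref{eq:psi} and~\eqref{eq:alarm}, $\phi_k-\phi_i>\beta(T(r_{ik})-2r_{ik})$. Using~\eqref{eq:takagi},
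\begin{align*}
\phi_k-\phi_j&>W+\beta\big(T(r_{ij})+T(r_{ik})-2r_{ik}\big)\\
&\ge W+\beta T(x_k-x_j),
\end{align*}
which contradicts the definition of $W$. So gate $i$ is closed.

Likewise, if $j\ne0$, then $i$ is an alarm for gate $j$. If this gate closed, its selected alarm $k$ would satisfy $r_{jk}\le r_{ij}$ and $\phi_j-\phi_k>\beta(T(r_{jk})-2r_{jk})$, giving the same contradiction for the pair $(i,k)$. So gate $j$ is fully open.

Hence $\dot\phi_i-\dot\phi_j\le0$, and $W\le0$ by Lemma~\ref{lem:max}. Adjacent nodes give $c_n|f_n|\le\beta T(c_n)$. The result follows from~\eqref{eq:hf} and~\eqref{eq:takagi2}.
\end{proof}

\subsection{Proof of optimality}
Some notation for building scenarios is needed. Fix $U_0>\max\{U_1,\bar u_0\}$. For an interval of pools $I=\{j+1,\ldots,i\}$, define the flow pattern
\begin{equation}\label{eq:pattern}
\pi^I_n=\begin{cases}U_n,&0\le n\le j,\\ U_n/2,&j<n<i,\\ 0,&i\le n\le N,\end{cases}
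\end{equation}
in which $\pi_0^I$ is the supply. Under~\eqref{eq:taper}, the steady off-takes $\pi^I_{n-1}-\pi^I_n$ are non-negative, and they are positive for $n\in I$. The \emph{deficit} of $I$ relative to a witness is
\[
D(I)=-\sum_{n\in I}c_nf_n=\phi_i-\phi_j.
\]
A witness \emph{pins} $I$ if $u_j^*=U_j$ (or $j=0$), and $u_i^*=0$. The pattern $\pi^I$ does so. While $I$ is pinned, $\dot\phi_j\le0\le\dot\phi_i$, so no controller can reduce $D(I)$.

\begin{theorem}\label{thm:exact}
Consider model (S) with~\eqref{eq:taper}. Let $H=\sum_nc_n\log(1/c_n)$, and let $\kappa^\star$ be the infimum of $\sum_nc_n\kappa_n$ over all causal controllers. Then
\[
H-1\le\kappa^\star\le H+2.
\]
If the channel can be cut repeatedly into intervals of equal storage, two at each cut, down to single pools, then $\kappa^\star=1+H$. In particular, for $N=2^m$ equal pools, the infimum of $\kappa$ is $1+\log N$. All of this remains true if only non-negative scenarios are admitted.
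\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:central} and~\eqref{eq:takagi2}, letting $t_s\to0$ and $\beta\to B$.

For the lower bounds, set $B=1$, and take a causal controller with ratios $\kappa_n$ on non-negative scenarios. Fix any way of cutting the channel repeatedly into two intervals, down to single pools. When $I$ is cut into $L$ and $R$, let $v_I=\min\{c(L),c(R)\}$. Define
\[
G(\{n\})=c_n(\kappa_n-1),\quad G(I)=G(L)+G(R)-2v_I.
\]
It is shown by induction that
\begin{equation}\label{eq:induct}
D(I)\le G(I)
\end{equation}
at every time $t$, for every non-negative manageable scenario and every witness. By causality, the scenario and witness can be replaced after $t$ without changing $D(I)$ at $t$. Switch the witness to $\pi^I$, so that $D(I)$ cannot decrease. The off-takes
\[
d_n=\pi^I_{n-1}-\pi^I_n-c_n\dot e_n^*
\]
can then steer $e_n^*$, $n\in I$, to any values in $[-1,1]$. They remain non-negative if this is done slowly.

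If $I=\{n\}$, steer $e_n^*$ to $-1$ and hold it there. Then $-\kappa_n\le e_n=-1-D(I)/c_n$, which gives~\eqref{eq:induct}.

Otherwise, steer $e^*$ to zero on $I$, and hold the scenario constant from then on. Let $\chi_n=v_I/c(L)$ on $L$, $\chi_n=-v_I/c(R)$ on $R$, and $\chi_n=0$ elsewhere. Over a period of length $\theta$, consider the schedules
\[
u_n^{*\pm}=\pi_n^I\mp\frac1\theta\sum_{k\le n}c_k\chi_k,
\]
followed by $\pi^I$. They differ from $\pi^I$ only at gates inside $I$, and satisfy~\eqref{eq:limits} for large $\theta$. They move $e^*$ to $\pm\chi$ on $I$. Since $|\chi_n|\le1$, both are witnesses for the \emph{same} scenario, so the controller's response is common to them. At the end of the period, their deficits satisfy
\[
D^+(L)+D^-(R)=D(I)+2v_I.
\]
The left side is at most $G(L)+G(R)$ by the induction hypothesis. This proves~\eqref{eq:induct}.

The whole channel has zero deficit. Therefore, summing over all cuts,
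\begin{equation}\label{eq:tree}
\sum_nc_n\kappa_n\ge1+\sum_I2v_I.
\end{equation}
By the chain rule for entropy, $H\le\sum_Ic(I)$, with equality if every cut is even. Also, $2v_I=c(I)-|c(L)-c(R)|$. For even cuts, the right side of~\eqref{eq:tree} is thus $1+H$.

In general, cut each interval at a gate nearest to its storage midpoint. If the midpoint lies inside pool $w$, then $|c(L)-c(R)|\le c_w$, and $w$ becomes an end pool of its part. If it contains a midpoint a second time, it is cut off on its own. The imbalances therefore sum to at most $2\sum_wc_w=2$, and the right side of~\eqref{eq:tree} is at least $H-1$.
\end{proof}

\begin{remark}
Without~\eqref{eq:limits}, a controller in model (S) could keep all $e_n$ equal, which gives ratio one. The loss in Theorem~\ref{thm:exact} is therefore caused by the flow limits. It does not depend on their size, because larger gates also admit larger manageable demands.
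\end{remark}

\section{Limits of forecasts and of PI balancing}\label{sec:limits}
Throughout this section, the model is in class (L), \eqref{eq:taper} holds, and ratios refer to non-negative scenarios. In the proofs, $B=1$.

\subsection{Slowly varying scenarios}
For a pool $w$, let $\omega^w$ be the flow pattern with $\omega_n^w=U_n$ for $n<w$, and $\omega_n^w=0$ for $n\ge w$. It pins every interval that contains $w$. In the pattern $\omega^N$, all gates are fully open and all off-takes are positive. Define the quasi-static levels of a schedule $u^*$ by
\[
\ell_n=e_n^*+\rho_n(u_{n-1}^*-\bar u_{n-1}),
\]
where $\rho_n$ is the total mass of $g_n=\gin_n+\gout_n$.

\begin{lemma}\label{lem:slow}
Let $\varepsilon>0$. If performed slowly enough, the following moves can be concatenated, with pauses of any length, so that $d_n\ge0$ and $|h_n^*-\ell_n|\le\varepsilon$ at all times.
\begin{enumerate}
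\item[(a)] Move the flows along a straight line between two patterns of the form $\pi^I$ or $\omega^w$, or from $\bar u$ to $\pi^{\{1,\ldots,N\}}$ or $\omega^N$, changing $\ell$ by an arbitrarily small amount.
\item[(b)] With constant flows, move $\ell_n$ to any value, in any pool whose steady off-take is positive.
\item[(c)] With $d$ held at the steady values for $\pi^I$, temporarily perturb the gates inside $I$ so as to add $\chi$ to $\ell$, along a path arbitrarily close to a straight line. Here $\chi$ is any vector supported on $I$ with $\sum_nc_n\chi_n=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $u^*$ and $e^*$ have slopes at most $\eta$, and define $d$ by~\eqref{eq:mass}. Since $u_n^*+d_n=u_{n-1}^*-c_n\dot e_n^*$, \eqref{eq:linear} gives
\[
|h_n^*-\ell_n|\le\int\min\{\eta s,U_0\}\,|g_n|(ds)+c_n\eta\int|\gout_n|(ds).
\]
This tends to zero with $\eta$, by dominated convergence.

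Moves (b) and (c) are as in the proof of Theorem~\ref{thm:exact}, with the factor $1/\theta$ replaced by a long, low, triangular pulse of unit area.

For (a), parametrize the line by $\sigma\in[0,1]$. If the steady off-take of pool $n$ vanishes at both ends, then the pool carries no flow at either end, and $\ell_n$ is constant with $d_n=0$. Otherwise, the steady off-take has a positive lower bound for $\sigma\in[\delta,1-\delta]$, for any small $\delta>0$. On that range, vary $e_n^*$ so as to keep $\ell_n$ constant. At low speed this leaves $d_n\ge0$. On the two end ranges, hold $e_n^*$ constant, which changes $\ell_n$ by $O(\delta)$.
\end{proof}

\begin{lemma}\label{lem:settle}
Let a controller have ratio $\kappa<\infty$. Suppose that a non-negative scenario has a witness that is eventually equal to some $\omega^w$. Then $u-u^*$ and $h-h^*-f$ are integrable on $[0,\infty)$, and $f$ has a limit $f^\infty$ with $|f_n^\infty|\le(\kappa+1)B$.
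\end{lemma}
\begin{proof}
By~\eqref{eq:hf}, $f$ is bounded, and hence so is $\phi$. Each $u_n-u_n^*$ eventually has constant sign, so it is integrable, and $\phi$ converges. By~\eqref{eq:linear}, $h-h^*-f$ consists of convolutions of these integrable functions with finite measures, so it is integrable too. It therefore tends to zero along a sequence of times going to infinity, which gives the bound on $f^\infty$.
\end{proof}

\subsection{Forecasts over a finite horizon}
The next result covers every deterministic centralized controller with exact forecasts over a fixed horizon, including receding-horizon schemes.

\begin{theorem}\label{thm:preview}
Consider a model in class (L) with~\eqref{eq:taper}, and let $\bar c=\max_nc_n$. Every controller with finite preview $t_p$ and finite ratio $\kappa$ satisfies
\[
\kappa+\log(3\kappa+5)\ge\log(1/\bar c)-3.
\]
For equal pools, $\kappa\ge\log N-\log\log N-O(1)$, uniformly in $t_p$ and in the hydraulics.
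\end{theorem}
\begin{proof}
Fix $b\in(0,1)$. Only finitely many moves from Lemma~\ref{lem:slow} are used, and their errors are chosen to total less than $1-b$. Each move aims at quasi-static levels in $[-b,b]$, so each schedule constructed is a witness.

Nested intervals $I_k$ and numbers $D_k$ are constructed, along with a scenario and witness up to some time. They have the property that $D(I_k)\ge D_k$ from that time on, in every continuation that keeps $I_k$ pinned. Start with $I_0=\{1,\ldots,N\}$ and $D_0=0$.

Given $I=I_k$, let $w$ be a pool that contains the storage midpoint of $I$. Let $L$ and $R$ be the parts of $I$ upstream and downstream of $w$. Then
\[
v=\min\{c(L),c(R)\}\ge c(I)/2-\bar c.
\]
Let $\chi_n=bv/c(L)$ on $L$, $\chi_n=-bv/c(R)$ on $R$, and $\chi_n=0$ elsewhere.

Move the flows to $\pi^I$, and then move $\ell$ to zero on $I$. Pause, and use move (c) to obtain two further witnesses for the same scenario, whose levels are shifted by $\pm\chi$. Then move the flows to $\omega^w$, and hold them there forever. By linearity, the same off-takes serve all three witnesses during this last move. The interval $I$ is pinned throughout. During the final hold,
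\[
D^+(L\cup\{w\})+D^-(\{w\}\cup R)=D(I)+2bv-c_wf_w,
\]
where $D$ and $f$ refer to the unshifted witness.

By Lemma~\ref{lem:settle}, there is a time $s$ in the final hold at which $f_w\le\kappa+2-b$. Choose $I_{k+1}$ and its witness to correspond to the larger term on the left at time $s$, and let $D_{k+1}$ be that term. Keep the scenario up to time $s+t_p$. No continuation can then alter the control before $s$. Moreover, $\omega^w$ pins $I_{k+1}$ on $[s,s+t_p]$, so the preview cannot be used to reduce its deficit. The required property therefore holds at stage $k+1$.

By construction, $c(I_k)/2\le c(I_{k+1})\le c(I_k)/2+\bar c$, so
\[
2^{-k}\le c(I_k)\le2^{-k}+2\bar c.
\]
Hence $2D_{k+1}\ge D_k+b2^{-k}-(\kappa+3)\bar c$. Multiplying by $2^k$ and summing gives
\[
2^kD_k\ge bk-2^k(\kappa+3)\bar c.
\]
On the other hand, extending the last hold forever and using Lemma~\ref{lem:settle} gives $D_k\le(\kappa+1)c(I_k)$. Letting $b\to1$,
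\[
k\le\kappa+1+2^k\bar c\,(3\kappa+5)\quad\text{for all }k\ge1.
\]
Therefore $k=\lfloor-\log(\bar c\,(3\kappa+5))\rfloor$ satisfies $k\le\kappa+2$, which is also trivially true if $k\le0$. The stated inequality follows.
\end{proof}

\subsection{Controllers that equalize neighbouring levels}
As in~\cite{strecker2025}, let $y_n=h_{n+1}-h_n$. Call a controller \emph{equalizing} if, along every trajectory with bounded levels, for every gate $n$ and every $\gamma>0$, the integrals
\begin{equation}\label{eq:equalizing}
\int_0^\infty\max\{\gamma-y_n,0\}\,dt,\qquad\int_0^\infty(U_n-u_n)\,dt
\end{equation}
are not both finite. That is, a gate does not settle at full opening while the error below it persistently exceeds the error above it.

\begin{lemma}\label{lem:pi}
Let $u_n$ be the projection onto $[0,U_n]$ of the command $v_n=\xi_n-K_n^p\tilde y_n+u_n^{\mathrm{ff}}$, where
\begin{align*}
T_n^F\dot{\tilde y}_n&=y_n-\tilde y_n,\\
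\dot\xi_n&=-(K_n^p/T_n^I)\,\tilde y_n+K_n^a(u_n-v_n).
\end{align*}
If $K_n^p,T_n^I,T_n^F>0$, the anti-windup gain satisfies $K_n^a\ge0$, and the feedforward term $u_n^{\mathrm{ff}}$ is bounded, then this controller is equalizing.
\end{lemma}
\begin{proof}
Suppose that both integrals in~\eqref{eq:equalizing} are finite. Then $\int_0^t\tilde y_n=\int_0^ty_n+O(1)\to\infty$. If $K_n^a=0$, then $\xi_n\to-\infty$, so eventually $u_n=0$, which is a contradiction.

If $K_n^a>0$, then $\dot\xi_n+K_n^a\xi_n$ is bounded, so $\xi_n$ and $v_n$ are bounded. Now $u_n-v_n>0$ only when $u_n=0$, and this occurs on a set of finite measure. Integrating the equation for $\xi_n$ gives $\xi_n\to-\infty$, which contradicts boundedness.
\end{proof}

Lemma~\ref{lem:pi} covers the filtered PI compensators and the feedforward terms of~\cite{strecker2025}, for every tuning and design order.

\begin{theorem}\label{thm:equalizing}
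Consider a model in class (L) with~\eqref{eq:taper} and arbitrary storages. Every equalizing controller with finite preview has $\kappa\ge N$. This already holds for scenarios in which, after an initial transition, the witness leaves every gate fully open.
\end{theorem}
\begin{proof}
Assume $\kappa<\infty$, and fix $b\in(0,1)$. Move the flows to $\omega^N$ by Lemma~\ref{lem:slow}. Consider all scenarios that continue with finitely many moves (b), with $|\ell_n|\le b$, at speeds low enough that $|h_n^*|\le1$. Every pool admits such moves. In all of these scenarios, each $\phi_n$ is non-increasing after the transition. By~\eqref{eq:hf}, $\phi$ is bounded uniformly over them.

Given $\varepsilon>0$, choose one such scenario, and a time $s$ after the transition, so that $\sum_n\phi_n(s)$ is within $\varepsilon$ of its infimum over all such choices. Keep this scenario up to $s+t_p$, and let $f^\circ=f(s)$. In every continuation of the same type, each $\phi_n$ falls by at most $\varepsilon$ after $s$. Hence
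\[
|f_n^\infty-f_n^\circ|\le\delta=2\varepsilon/\min_kc_k.
\]

For a gate $n$, continue by moving to $\ell_n=-b$ and $\ell_{n+1}=b$, and holding forever. Then $h^*\to\ell$. By Lemma~\ref{lem:settle}, $U_n-u_n$ is integrable, and $y_n$ is the sum of an integrable function and a function tending to $f_{n+1}^\infty-f_n^\infty+2b$. If this limit were positive, both integrals in~\eqref{eq:equalizing} would be finite for small $\gamma$. Therefore,
\[
f_n^\circ-f_{n+1}^\circ\ge2b-2\delta.
\]
The vector $f^\circ$ is the same for every gate, so these inequalities can be added to give $f_1^\circ-f_N^\circ\ge(N-1)(2b-2\delta)$.

Finally, continue instead by moving to $\ell_1=b$ and $\ell_N=-b$, and holding. By Lemma~\ref{lem:settle},
\[
2\kappa\ge\limsup_{t\to\infty}(h_1-h_N)\ge N(2b-2\delta).
\]
Let $\varepsilon\to0$, and then $b\to1$.
\end{proof}

\begin{remark}
The mechanism is a ratchet. A harmless fluctuation makes a gate throttle, and at full flow the withheld water cannot be delivered later. Repetition tilts the channel by almost $2B$ per gate. The law~\eqref{eq:local} interrupts this process, because in the odd bands it keeps a gate open even if the downstream error is the larger one. The even bands play the same role for the opposite tilt.
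\end{remark}

\section{Conclusions}\label{sec:conclusions}
Gate flow limits put a price on not knowing future supply and demand. In the storage model, with strictly decreasing gate capacities and $N=2^m$ equal pools, the price for deterministic causal control is exactly $1+\log N$. A local override of the PI controllers in~\cite{strecker2025} achieves $3+2\log N$, whereas those controllers alone cannot do better than $N$. For $N=32$, the three values are $6$, $13$ and $32$. Forecasts over a finite horizon do not change the leading term of the optimum.

These are worst-case statements. Their lower bounds rely on demands that can require gates to run at their limits for long periods, so they do not conflict with good PI performance at moderate flows. The override switches between extreme flows, and it has not been tested in simulation or in the field. For nonlinear hydraulics, \eqref{eq:wedge} is an assumption, and $\Delta$ can be large in long pools. The exact ratio remains to be determined when $\Delta>0$, when the controller has spare gate capacity, and when decentralized laws have memory or differ from gate to gate.

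\appendices
\section{Properties of the Takagi function}
Inequality~\eqref{eq:takagi} is a form of a classical inequality for sums of binary digits; see~\cite{mcilroy1974,allaart2011}. A direct proof is included for completeness. Let
\begin{align*}
\delta(x,y)&=\|x\|+\|y\|-\|x+y\|,\\
\mu(x,y)&=2\min\{\|x\|,\|y\|\}.
\end{align*}
The key step is
\begin{equation}\label{eq:onestep}
\mu(x,y)\le\delta(x,y)+\tfrac12\mu(2x,2y).
\end{equation}
By symmetry and periodicity, assume $|y|\le x\le1/2$. If $y\le0$, then $\delta(x,y)=2|y|=\mu(x,y)$. If $y>0$, then $\delta(x,y)=\max\{2x+2y-1,0\}$ and $\frac12\mu(2x,2y)=\min\{2y,1-2x\}$, and these sum to $2y$. This proves~\eqref{eq:onestep}. Iterating it, and using $\mu\le1$, gives
\[
\mu(x,y)\le\sum_{k\ge0}2^{-k}\delta(2^kx,2^ky)=T(x)+T(y)-T(x+y).
\]

For~\eqref{eq:takagi2}, each of the first $k$ terms of the series for $T(c)$ is at most $c$, and the rest sum to at most $2^{-k}$. Now apply~\eqref{eq:elementary}. For $c=2^{-m}$, the first $m$ terms equal $c$, and the rest vanish.

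\begin{thebibliography}{99}
\bibitem{cantoni2007} M.~Cantoni, E.~Weyer, Y.~Li, S.~K. Ooi, I.~Mareels, and M.~Ryan, ``Control of large-scale irrigation networks,'' \emph{Proc. IEEE}, vol.~95, no.~1, 2007.

\bibitem{litrico2009} X.~Litrico and V.~Fromion, \emph{Modeling and Control of Hydrosystems}. Springer, 2009.

\bibitem{clemmens2012} A.~J. Clemmens, ``Water-level difference controller for main canals,'' \emph{J. Irrig. Drain. Eng.}, vol.~138, no.~1, 2012.

\bibitem{strecker2025} T.~Strecker and M.~Cantoni, ``Decentralized water-level balancing for irrigation channels in storage critical operations,'' arXiv:2512.20966, 2025.

\bibitem{li2005} Y.~Li, M.~Cantoni, and E.~Weyer, ``On water-level error propagation in controlled irrigation channels,'' in \emph{Proc. 44th IEEE Conf. Decision and Control and European Control Conf.}, 2005.

\bibitem{bamieh2012} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~9, 2012.

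\bibitem{tegling2023} E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' arXiv:2203.11708, 2022.

\bibitem{wei2013} J.~Wei and A.~J. van~der Schaft, ``Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows,'' arXiv:1303.4554, 2013.

\bibitem{anshelevich2008} E.~Anshelevich, D.~Kempe, and J.~Kleinberg, ``Stability of load balancing algorithms in dynamic adversarial systems,'' \emph{SIAM J. Comput.}, vol.~37, no.~5, 2008.

\bibitem{dobrev2017} S.~Dobrev, M.~Lafond, L.~Narayanan, and J.~Opatrny, ``Optimal local buffer management for information gathering with adversarial traffic,'' in \emph{Proc. ACM SPAA}, 2017.

\bibitem{pattshamir2017} B.~Patt-Shamir and W.~Rosenbaum, ``The space requirement of local forwarding on acyclic networks,'' in \emph{Proc. ACM PODC}, 2017.

\bibitem{rosenbaum2022} W.~Rosenbaum, ``Packet forwarding with a locally bursty adversary,'' in \emph{Proc. DISC}, 2022, arXiv:2208.09522.

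\bibitem{lenzen2010} C.~Lenzen, T.~Locher, and R.~Wattenhofer, ``Tight bounds for clock synchronization,'' \emph{J. ACM}, vol.~57, no.~2, 2010.

\bibitem{lenzen2025} C.~Lenzen, ``Gradient clock synchronization with practically constant local skew,'' arXiv:2511.01420, 2025.

\bibitem{mcilroy1974} M.~D. McIlroy, ``The number of 1's in binary integers: Bounds and extremal properties,'' \emph{SIAM J. Comput.}, vol.~3, no.~4, 1974.

\bibitem{allaart2011} P.~C. Allaart, ``An inequality for sums of binary digits, with application to Takagi functions,'' \emph{J. Math. Anal. Appl.}, vol.~381, no.~2, 2011.
\end{thebibliography}

\end{document}
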